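# The Size of the Set Where $l^0$ and $l^1$ Penalized Least Squares Select the Same Support

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A combination of at most $k$ out of $m$ real unit vectors is observed in standard Gaussian noise. We ask how likely it is, for the least favorable signal, that an $l^1$ problem fixed in advance selects exactly the same support as least squares with the penalty $\tau^2\|s\|_0$. We assume that $\tau^2$ is at least a large constant times $\log m$, and the probability bounds below hold up to an additive term $e^{-\tau^2/100}$. Let $\Delta_k$ and $\Gamma_k$ be the largest $l^\infty\to l^1$ and $l^\infty\to l^2$ norms of the off-diagonal Gram matrix of $k$ of the vectors. If $\Delta_k$ is below an absolute constant, the best probability over all criteria $\|x-Bs\|^2+\lambda\|s\|_1$, with the dictionary in the range of $B$, is $\exp(-\Theta(\tau\Delta_k+\tau^2\Gamma_k^2))$. If the coherence is below an absolute constant, the least failure probability has order $\min(1,\tau\Delta_k)$, even when the convex quadratic term, the weights and an affine transformation of the data are chosen freely. The dictionary may be redundant. For independent random unit vectors in dimension $n\ge C\log m$, the threshold for equivalence is $n\asymp\tau^2k^3\log(em/k)$, whereas order $k\log(em/k)$ suffices without noise.

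**Key words:** sparse signal; subset selection; $l^1$ norm; Grothendieck inequality

## I. INTRODUCTION

Let $A$ be a real $n\times m$ matrix with unit columns $a_1,\dots,a_m$. We observe

$$x=As^*+\nu,\qquad \nu\sim N(0,\mathrm{Id}),\tag{1}$$

where $s^*$ has at most $k$ nonzero entries. Any other known noise level reduces to this one by scaling. The classical sparse estimate of $s^*$ solves

$$\min_{s\in\mathbf R^m}\ \|x-As\|^2+\tau^2\|s\|_0.\tag{2}$$

All the difficulty of (2) lies in the choice of the support. Balan, Rosca and Rickard (2005) proposed to take that support from a convex problem

$$\min_{s\in\mathbf R^m}\ \|x-Bs\|^2+\lambda\|s\|_1,\tag{3}$$

in which $B$ is designed for the purpose and may differ from $A$. For invertible $A$ they took $B$ to be the dual basis, and showed that every support is shared by (2) and (3) on a nonempty open set of data. They left open how large these sets are, and what happens for redundant dictionaries.

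We study both questions, for real dictionaries of small coherence and for $\tau^2$ at least a large multiple of $\log m$. We measure the set of agreement by the probability that the observation (1) falls in it, for the least favorable $k$-sparse signal. We also optimize over the design of the convex problem.

The outcome is a necessary and sufficient condition for equivalence. Its origin is simple. When coefficient $j$ crosses the threshold $\tau$, the $l^0$ fit jumps by about $\tau a_j$. This moves the decision boundary of each other coefficient $i$ by about $\tau\langle a_i,a_j\rangle$. The largest total displacement is an $l^\infty\to l^1$ norm of the off-diagonal Gram matrix. We show that no $l^1$ problem can reduce the resulting failure probability by more than a constant factor. Conversely, Grothendieck's inequality shows that the same norm controls all simultaneous changes of the support.

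Section II reviews earlier work. Section III states the results and Section IV proves them. Section V computes the threshold for two standard dictionaries, and Section VI concludes.

## II. RELATED WORK

Without noise, $l^1$ minimization finds the sparsest representation for $k$ up to the order of the inverse coherence (Donoho and Huo, 2001, for pairs of bases). For random dictionaries it does so once $n\ge Ck\log(em/k)$ (Candès and Tao, 2006).

With noise, problem (3) with $B=A$ is the Lasso (Tibshirani, 1996). Fuchs (2005), Zhao and Yu (2006) and Wainwright (2009) give conditions under which it recovers the support of $s^*$. They require the nonzero coefficients to be large enough, which removes the borderline decisions from the problem.

Two papers compare the Lasso with (2) directly. Tropp (2006) shows, under an incoherence condition, that it selects only atoms of the optimal subset and retains those with large coefficients. Huo and Ni (2007) give conditions on the data under which the two supports coincide. We know of no earlier two-sided estimate of the probability of exact coincidence over all sparse signals.

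Su, Bogdan and Candès (2017) explain how the shrinkage of the Lasso acts as extra noise. The elastic net (Zou and Hastie, 2005) and preconditioning (Jia and Rohe, 2015) modify the quadratic term, and both belong to the class treated in Theorem 4. Lower bounds for whole families of estimators are known for prediction (Zhang, Wainwright and Jordan, 2017), for noiseless recovery (Kelner et al., 2021), and for sup-norm recovery (Chen et al., 2026). They concern the distance to $s^*$, whereas our target is the optimizer of (2).

We borrow several tools:

- Grothendieck factorization is used in the form given by Tropp (2009).
- Lemma 7 follows the sampling arguments of Rudelson and Vershynin (2007) and Tropp (2009).
- Lemma 8 uses a standard sparsity bound (see Zhang and Zhang, 2012) and the dual witness of Fuchs and Wainwright.
- The change of variables in Lemma 9 is a form of the one in Zhou (2014).
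- The optimality test in Lemma 10 is of the kind used for perspective relaxations (Dong, Chen and Linderoth, 2015; Pilanci, Wainwright and El Ghaoui, 2015).

## III. MAIN RESULTS

The letters $c,C$ denote positive absolute constants that may change from line to line. The absolute constants $c_0,c_1$ are sufficiently small and $C_0$ is sufficiently large. Throughout,

$$2\le k\le m,\qquad \tau^2\ge C_0\log m,\qquad \eta=e^{-\tau^2/100}.\tag{4}$$

**Definition 1.** An *$l^1$ program* $\mathcal P$ is a problem

$$\min_{s\in\mathbf R^m}\ \tfrac12s^TQs-\langle Mx+b,s\rangle+\sum_j\lambda_j|s_j|,\tag{5}$$

with $Q$ positive semidefinite and $\lambda_j\ge0$. The parameters $Q,M,b,\lambda$ may depend on $A,k,\tau$ in any way, but not on $x$.

The program is *direct* if $Q=B^TB$, $M=B^T$ and $b=0$ for an $n\times m$ matrix $B$ whose range contains that of $A$. The *Lasso* $\mathcal L$ is the direct program with $B=A$ and all $\lambda_j=\tau$.

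Let $\mathcal D(\mathcal P)$ be the set of $x$ for which (5) has a unique minimizer whose support is that of some minimizer of (2). The *size* of this set is

$$p(\mathcal P)=\inf_{\|s^*\|_0\le k}\mathbb P\{As^*+\nu\in\mathcal D(\mathcal P)\}.$$

Every problem (3) with $B$ invertible, or more generally of rank $n$, is a direct program.

Let $G=A^TA$ and $E=G-\mathrm{Id}$. We write $E_{IJ}$ for a submatrix and $E_U$ for $E_{UU}$. Put

$$\Delta(U)=\|E_U\|_{\infty\to1},\quad \Gamma(U)=\|E_U\|_{\infty\to2},\quad \Delta_k=\max_{|U|\le k}\Delta(U),\quad \Gamma_k=\max_{|U|\le k}\Gamma(U).$$

Thus $\Delta_2$ is twice the coherence $\max_{i\ne j}|\langle a_i,a_j\rangle|$.

**Proposition 2.** *Assume $\Delta_2\le c_0$. If $p(\mathcal P)>\eta$, then $MA=QD$ for a diagonal matrix $D$. If $\mathcal P$ is also direct, then $A=BD$. In particular, for invertible $A$ the dual basis $B=(A^{-1})^T$ gives $p\le\eta$ unless $A$ is orthogonal.*

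**Theorem 3 (size of the set).** *Assume $\Delta_k\le c_0$, and let $K=\tau\Delta_k+\tau^2\Gamma_k^2$. Then*

$$e^{-CK}-\eta\ \le\ p(\mathcal L)\ \le\ \sup_{\mathcal P\ \mathrm{direct}}p(\mathcal P)\ \le\ e^{-cK}+\eta.\tag{6}$$

**Theorem 4 (equivalence principle).** *For every $A$,*

$$1-p(\mathcal L)\le C\tau\Delta_k+\eta.\tag{7}$$

*If $\Delta_2\le c_0$, then every $l^1$ program satisfies*

$$1-p(\mathcal P)\ge c\min(1,\tau\Delta_k)-\eta,\tag{8}$$

*and every direct program satisfies*

$$p(\mathcal P)\le e^{-c\tau\min(1,\Delta_k)}+\eta.\tag{9}$$

**Remark 5.** Consider a sequence of problems with $\Delta_2\le c_0$ and $\tau\to\infty$. There are $l^1$ programs with $p\to1$ if and only if $\tau\Delta_k\to0$, and in that case the Lasso is one of them.

The two norms enter the lower bound in (6) through the following lemma.

**Lemma 6.** *For every $U$ there is $W=\mathrm{Diag}(w)$, $w\ge0$, such that*

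$$-W\preceq E_U\preceq W,\qquad \|w\|_1\le10\Delta(U),\qquad \|w\|_2\le10\Gamma(U).$$

## IV. PROOF OF RESULTS

We begin with facts about the two norms. We then confine both problems to the support of the signal and introduce coordinates in which the Lasso is a thresholding rule. These give Theorem 3. Theorem 4 needs one more idea: we construct pairs of signals that a given program cannot distinguish, although (2) can.

When $U$ is fixed, we write $G,E,\Delta,\Gamma$ for $G_U,E_U,\Delta(U),\Gamma(U)$. Let $r_i$ be the Euclidean norm of row $i$ of $E$. Then

$$\|E\|_{\infty\to\infty}=\|E\|_{1\to1}\le\Delta,\qquad \Gamma\le\Delta,\qquad \sum_ir_i\le\sqrt2\,\Delta,\qquad \sum_ir_i^2\le\Gamma^2.\tag{10}$$

The last two bounds follow by averaging $\|Ev\|_1$ and $\|Ev\|^2$ over sign vectors $v$, using Khintchine's inequality for the former. Since $E$ has zero diagonal, averaging over subsets of size $k$ gives $\Delta_l\le\frac{l(l-1)}{k(k-1)}\Delta_k$ for $l\ge k$. In particular,

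$$\Delta_{k+1}\le3\Delta_k,\qquad \Delta_{3k}\le15\Delta_k.\tag{11}$$

**Proof of Lemma 6.** We may assume $E\neq0$. Grothendieck factorization states that for every real symmetric $X$ there is a diagonal $Y$ with $-Y\preceq X\preceq Y$ and $\operatorname{tr}Y\le2\|X\|_{\infty\to1}$ (see Tropp, 2009).

Let $y\ge0$ and $D=\mathrm{Diag}(\sqrt{1+y_i})$. If $\|u\|_\infty\le1$, then $Du$ is the sum of a vector bounded by $1$ and a vector bounded entrywise by $\sqrt y$. For $\|v\|_\infty\le1$ we have

$$\sum_i\sqrt{y_i}\,|(Ev)_i|\le\tfrac12(\Delta+\|y\|\Gamma).$$

Also $\|E\|_{2\to1}=\|E\|_{\infty\to2}=\Gamma$. The Riesz–Thorin theorem, with a factor 2 for real scalars, gives $\|E\|_{4\to4/3}\le2\Gamma$. Adding the four terms of $(Du)^TE(Dv)$ yields

$$\|DED\|_{\infty\to1}\le2\Delta+3\|y\|\Gamma.$$

Hence, for each $y\ge0$ with $\|y\|\le\Delta/\Gamma$, the closed convex set $\{w\ge0:-W\preceq E\preceq W\}$ contains a point with $\sum_i(1+y_i)w_i\le10\Delta$. By the minimax theorem, one $w$ serves for all such $y$. It satisfies $\|w\|_1+(\Delta/\Gamma)\|w\|_2\le10\Delta$. □

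**Lemma 7.** *Put each element of $U$ in $I$ independently with probability $\varepsilon\le1/2$, and let $J=U\setminus I$. Then*

$$\mathbb E\|E_{IJ}\|_{\infty\to1}\ge\tfrac12\varepsilon\Delta,\qquad \mathbb E\,\Delta(I)\le52\,\varepsilon^{3/2}\Delta,$$

$$\mathbb E\|E_{IJ}\|_{\infty\to2}^2\ge\tfrac14\varepsilon\Gamma^2,\qquad \mathbb E\,\Gamma(I)^2\le400\,\varepsilon^2\Gamma^2.$$

**Proof.** Let $P$ be the coordinate projection on $I$. The mean of $PE(\mathrm{Id}-P)$ is $\varepsilon(1-\varepsilon)E$, which gives the first lower bound. Jensen's inequality in each row gives $\mathbb E\|PE(\mathrm{Id}-P)v\|^2\ge\varepsilon(1-\varepsilon)^2\|Ev\|^2$, which gives the second.

Let $P'=\mathrm{Diag}(\delta_j)$ be an independent copy of $P$. The matrix $PEP$ is the mean of $4PRE(\mathrm{Id}-R)P$ over a uniformly random coordinate projection $R$. For fixed $R$, this has the law of a submatrix of $4PEP'$ padded with zeros. It therefore suffices to bound $4PEP'$.

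Let $X$ have columns $X_j$, and let $q\in\{1,2\}$. Then $\|XP'\|_{\infty\to q}$ is the supremum of $\sum_j\delta_j|\langle X_j,a\rangle|$ over the unit ball dual to $l^q$. Subtract the mean, symmetrize with random signs $\epsilon_j$, and apply the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). This gives

$$\big(\mathbb E\|XP'\|^2_{\infty\to q}\big)^{1/2}\le\varepsilon\|X\|_{\infty\to q}+4\Big(\mathbb E\Big\|\sum_j\epsilon_j\delta_jX_j\Big\|_q^2\Big)^{1/2}\le\varepsilon\|X\|_{\infty\to q}+4\sqrt\varepsilon\,\|r(X)\|_q,$$

where $r(X)$ is the vector of Euclidean row norms.

Take $X=PE$. For $q=2$, (10) gives $\mathbb E\|PEP'\|_{\infty\to2}^2\le(5\varepsilon\Gamma)^2$. For $q=1$, apply the inequality once more to $\|PE\|_{\infty\to1}=\|EP\|_{\infty\to1}$. The result is

$$\mathbb E\|PEP'\|_{\infty\to1}\le\varepsilon^2\Delta+8\varepsilon^{3/2}\sum_ir_i\le13\,\varepsilon^{3/2}\Delta.\qquad\square$$

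Next we localize. Let $\Pi_S$ be the orthogonal projection on the span of $\{a_j:j\in S\}$, and put

$$\Omega=\{\nu:\ \|\Pi_S\nu\|^2\le\tau^2|S|/16\ \text{ for all }S\}.$$

A Chernoff bound and (4) give $\mathbb P(\Omega^c)\le\sum_{j\ge1}(\sqrt2\,m\,e^{-\tau^2/64})^j\le\eta/2$. On $\Omega$ we have $\|A^T\nu\|_\infty\le\tau/4$.

Let $s$ minimize (2), with support $S$, and let $u=A^T(x-As)$. Varying one coordinate at a time shows that

$$u_j=0\ \text{ and }\ |s_j|\ge\tau\quad(j\in S),\qquad |u_j|\le\tau\quad(j\notin S).\tag{12}$$

**Lemma 8.** *Assume $\Delta_k\le c_0$ and $\nu\in\Omega$. Let $s^*$ be supported in $U$, with $|U|\le k$. Then the support $S$ of every minimizer of (2) satisfies*

$$\{j:|s_j^*|\ge3\tau/2\}\subset S\subset\{j:|s_j^*|>\tau/2\}.$$

*Moreover, the Lasso has a unique minimizer, and it is supported in $U$.*

**Proof.** Let $s$ minimize (2), and put $V=S\cup U$ and $d=s^*-s$. Comparison with $s^*$ gives $\tau^2|S|\le\tau^2k+\|\Pi_V\nu\|^2$. So $|S|\le2k$, and $\Delta(V)<1/8$ by (11).

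On $V$ we have $u=d+E_Vd+A_V^T\nu$. Since $\|u\|_\infty\le\tau$, it follows that $\|d\|_\infty\le2\tau$, and then that $|u_j-d_j|<\tau/2$ on $V$. Both inclusions now follow from (12).

Next let $s$ be the Lasso minimizer among vectors supported in $U$. Again $|u_j|\le\tau$ on $U$, so $\|s^*-s\|_\infty\le2\tau$. For $j\notin U$ we get $|u_j|\le2\tau\Delta_{k+1}+\tau/4<\tau$. Hence $s$ is a global minimizer. All minimizers have the same residual, so they all vanish outside $U$. Since $G_U$ is invertible, $s$ is unique. □

**Proof of Proposition 2.** Call $\nu$ *good* for $s^*$ if $\nu\in\Omega$ and $As^*+\nu\in\mathcal D(\mathcal P)$. For every $k$-sparse signal this has probability at least $p(\mathcal P)-\eta>0$. So one fixed ball contains a good noise vector for each such signal.

Take $s^*=te_j$ with $t\ge2\tau$, and a good $\nu_t$ in that ball. By Lemma 8 with $k=2$, the minimizer $s$ of (5) has support $\{j\}$. Its optimality condition says that $M(ta_j+\nu_t)+b-s_jQe_j$ is bounded entrywise by $\lambda$. Dividing by $t$ and letting $t\to\infty$ shows that $Ma_j$ is a multiple of $Qe_j$. Thus $MA=QD$.

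For a direct program this reads $B^T(A-BD)=0$. The columns of $A-BD$ lie in the range of $B$, so $A=BD$. If $B=(A^{-1})^T$, then $A^TA=D$, and $A$ is orthogonal. □

We now introduce the coordinates. Fix $U$ with $\Delta=\Delta(U)\le c_0$, weights $\lambda_i>0$, and $w$ from Lemma 6. Let $s$ minimize $\frac12\|x-A_Us\|^2+\sum_i\lambda_i|s_i|$ over $\mathbf R^U$, and set

$$u=A_U^T(x-A_Us),\qquad z=s+u.$$

The optimality conditions say that $s_i=\operatorname{sign}(z_i)(|z_i|-\lambda_i)_+$, and that $A_U^Tx=z+Es$. The map $z\mapsto z+Es$ is the identity plus a contraction, so it is a bijection.

For $s^*$ supported in $U$, let $z^0$ be the value of $z$ at $\nu=0$, and put $\omega=z-z^0$. Every $z^0\in\mathbf R^U$ arises from some such $s^*$. By (10),

$$\|\omega\|_\infty\le\tau/3\qquad\text{on }\Omega.\tag{13}$$

**Lemma 9.** *The density $f$ of $\omega$ and the standard Gaussian density $\varphi$ on $\mathbf R^U$ satisfy*

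$$|\log f(\omega)-\log\varphi(\omega)|\le\sum_iw_i(2+\omega_i^2).$$

*In particular, $f$ is at most $e^{40\Delta}$ times a product of centered Gaussian densities with variances in $[1,2]$.*

**Proof.** Let $\theta$ and $\psi$ be the changes in $s$ and $u$ caused by the noise. Then $\omega=\theta+\psi$ and $\theta_i\psi_i\ge0$. The vector $G\theta+\psi=A_U^T\nu$ has law $N(0,G)$. Where $s$ has support $S$, the Jacobian of $z\mapsto z+Es$ is $\det G_S$. Hence

$$f(\omega)=\frac{\det G_S}{\sqrt{\det(2\pi G)}}\exp\Big(-\tfrac12\theta^TG\theta-\theta^T\psi-\tfrac12\psi^TG^{-1}\psi\Big).$$

Both $G$ and $G^{-1}$ lie between $\mathrm{Id}-2W$ and $\mathrm{Id}+2W$. Both $\det G_S$ and $\det G$ lie between $\prod_i(1-w_i)$ and $1$. Since $\theta_i^2+\psi_i^2\le\omega_i^2$, the first claim follows. For the second, take the variances $1/(1-2w_i)$ and use $\|w\|_1\le10\Delta$. □

We will use the following tail bound. If $Z$ is centered Gaussian with variance in $[1,2]$, then for every real $a$, with positive and negative parts $a_\pm$,

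$$\mathbb P\{Z\ge a\}\le\tfrac12\exp\big(-a_+/4-a_+^2/8+a_-\big).\tag{14}$$

For $a\ge0$ this holds because the standard Gaussian hazard rate at $t\geq0$ is at least $\max(\sqrt{2/\pi},t)$. For $a<0$ it holds because the density is below $1/2$.

We also need the least squares fit on the support $S$ of $s$. Let $\beta$ vanish outside $S$ and solve $G_S\beta_S=(\lambda_i\operatorname{sign}s_i)_{i\in S}$. It depends only on the sign pattern of $s$, and $\|\beta\|_\infty\le2\max_i\lambda_i$. The least squares coefficients are $s'=s+\beta$. Their residual correlations are $u'=u-G\beta$, which vanish on $S$. Therefore

$$z':=s'+u'=z-E\beta.\tag{15}$$

**Lemma 10.** *Let $\Delta(U)\le c_0$ and all $\lambda_i=\tau$, and let $s^*$ be supported in $U$. With probability at least $\exp(-C(\tau\Delta+\tau^2\Gamma^2))-\eta/2$, problem (2) restricted to $U$ has a unique minimizer, and its support is $S$.*

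**Proof.** Let $d\in\mathbf R^U$. Since $G\succeq\mathrm{Id}-W$, the criterion (2) at $s'+d$ exceeds its value at $s'$ by at least

$$\sum_i\Big[(1-w_i)d_i^2-2u_i'd_i+\tau^2\big(1_{s_i'+d_i\ne0}-1_{s_i'\ne0}\big)\Big].$$

Suppose $|z_i'|>\tau(1+w_i)$ on $S$ and $|z_i'|<\tau(1-w_i)$ off $S$. Deleting an index contributes $(1-w_i)z_i'^2-\tau^2>0$. Adding one contributes at least $\tau^2-z_i'^2/(1-w_i)>0$. Every other term with $d_i\neq0$ is also positive. By (15), the conclusion therefore holds whenever

$$\big||z_i|-\tau\big|>t_i:=|(E\beta)_i|+\tau w_i\qquad\text{for all }i\in U.\tag{16}$$

The vector $t$ depends only on the sign pattern of $s$. It satisfies $\|t\|_\infty\le\tau/4$ and $\|t\|\le12\tau\Gamma$.

We define a map on the cube $\|\omega\|_\infty<\tau/4$. If $z_i^0\ge0$, add $t_i$ to $z_i$ when $i\in S$, and subtract $t_i$ otherwise. If $z_i^0<0$, do the opposite. This map preserves the sign pattern of $s$ and is a translation for each pattern. It is therefore injective and preserves volume. Its image satisfies (16) up to a null set.

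Take $\omega$ standard Gaussian. By Lemma 9 and Jensen's inequality, the probability of (16) is at least

$$\mathbb E\big[e^{-Y}1_{\|\omega\|_\infty<\tau/4}\big]\ge e^{-\mathbb EY}-2me^{-\tau^2/32},$$

where

$$Y=\sum_i|\omega_i|t_i+\|t\|^2+2\sum_iw_i(1+\omega_i^2).$$

The inequalities $-W\preceq E\preceq W$ give

$$\sum_i|\omega_i|\,|(E\beta)_i|\le(\omega^TW\omega)^{1/2}(\beta^TW\beta)^{1/2},$$

whose mean is at most $2\tau\|w\|_1$. Hence $\mathbb EY\le30\tau\Delta+144\tau^2\Gamma^2+40\Delta$. Finally, $2me^{-\tau^2/32}\le\eta/2$ by (4). □

**Proof of Theorem 3.** The lower bound follows from Lemmas 8 and 10.

For the upper bound, let $\mathcal P$ be direct with $p=p(\mathcal P)>\eta$. By Proposition 2, $A=BD$, and $D$ is invertible because the columns of $A$ are nonzero. After rescaling the variables we may assume $B=A$. Good noise vectors for the signals $\frac12\tau e_j$ and $\frac32\tau e_j$ show, by Lemma 8, that

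$$\tau/4\le\lambda_j\le2\tau.$$

Fix a partition $U=I\cup J$ with $|U|\le k$, and signs $\rho\in\{\pm1\}^J$. Write $\lambda\rho=(\lambda_j\rho_j)_{j\in J}$, and put

$$y=E_{IJ}(\lambda\rho),\qquad g_i=\tau+y_i-\lambda_i\quad(i\in I).$$

Choose the signal for which $z_i^0=\lambda_i+g_i/2$ on $I$ and $z_J^0=3\tau\rho$. Note that $z_i^0\ge\tau/2$ on $I$.

Let $\nu$ be good. By Lemma 8 the common support $S$ lies in $U$, so the coordinates $z$ describe the minimizer of $\mathcal P$. By (13), $z_I>0$, and $s$ is nonzero on $J$ with signs $\rho$. Hence $\beta$ is determined by $S\cap I$. Since $\beta_J-\lambda\rho=-(E\beta)_J$, we have

$$(E\beta)_I=y+\xi,\qquad \xi=E_I\beta_I-E_{IJ}(E\beta)_J.$$

The bound $\|\beta\|_\infty\le4\tau$ gives

$$\|\xi\|_1\le4\tau(\Delta(I)+\Delta^2),\qquad \|\xi\|\le4\tau(\Gamma(I)+\Gamma\Delta).\tag{17}$$

Now apply (12) and (15) to $i\in I$. If $i\in S$, then $z_i$ is at least both $\lambda_i$ and $\tau+y_i+\xi_i$. Here we use $z_i>0$ and $|(E\beta)_i|<\tau$ to rule out $z'_i\le-\tau$. If $i\notin S$, then $z_i$ is at most both of these numbers. So, with $t_i=|g_i|/2-|\xi_i|$,

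$$\omega_i\ge t_i\quad(i\in S\cap I),\qquad -\omega_i\ge t_i\quad(i\in I\setminus S).$$

For a fixed set $S\cap I$ the numbers $t_i$ are deterministic. Apply Lemma 9 and (14), and sum over the $2^{|I|}$ sets:

$$\log(p-\eta)\le40\Delta+\max_{S\cap I}\sum_{i\in I}\Big(-\tfrac14(t_i)_+-\tfrac18(t_i)_+^2+|\xi_i|\Big).\tag{18}$$

For each $q\in\{1,2\}$, some $\rho$ gives $\|g\|_q\ge\frac\tau4\|E_{IJ}\|_{\infty\to q}$. Indeed, maximize $\|y\|_q$ over $\rho$, and then take the better of $\rho$ and $-\rho$. We also have $(t_i)_+^2\ge g_i^2/8-\xi_i^2$. So (17) and (18) yield the two bounds

$$\log(p-\eta)\le40\Delta-\tfrac\tau{32}\|E_{IJ}\|_{\infty\to1}+5\tau(\Delta(I)+\Delta^2),$$

$$\log(p-\eta)\le40\Delta+8\tau\Delta-\tfrac{\tau^2}{1024}\|E_{IJ}\|^2_{\infty\to2}+4\tau^2(\Gamma(I)^2+\Gamma^2\Delta^2).$$

They hold for every partition, so we may average them as in Lemma 7. Fix $\varepsilon$ small, then $c_0$ small and $C_0$ large. Choose $U$ to attain $\Delta_k$ in the first bound and $\Gamma_k$ in the second. We obtain

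$$\log(p-\eta)\le-c\tau\Delta_k,\qquad \log(p-\eta)\le C\tau\Delta_k-c\tau^2\Gamma_k^2.$$

A convex combination, with a small enough weight on the second inequality, gives $\log(p-\eta)\le-cK$. □

For a general $l^1$ program we have no control of $Q$. The next lemma replaces such control. It concerns only problem (2).

**Lemma 11.** *Let $\tilde A$ have at most $m$ unit columns, and let its off-diagonal Gram matrix have $\infty\to1$ norm at most $c_1/\tau$. Let $\Sigma(\alpha)$ be the optimal support in (2) for the dictionary $\tilde A$ and the data $\tilde A\alpha+\nu$. Suppose that $0<\varepsilon\le1/4$ and*

$$\mathbb P\{\Sigma(\alpha+h)\ne\Sigma(\alpha)\}\le\varepsilon\qquad\text{for every }\alpha.$$

*Then $\|h\|_1\le128\varepsilon$.*

**Proof.** In this proof $E,\Delta,r_i$ refer to $\tilde A$. Its columns are independent, so distinct supports have distinct projections, and $\Sigma(\alpha)$ is almost surely unique.

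Put $N=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$ and $g=Nh$. Applying the hypothesis $N$ times gives $\mathbb P\{\Sigma(\alpha+g)\ne\Sigma(\alpha)\}\le1/4$. By Lemma 10, each of these two supports equals the Lasso support with probability at least $7/8$. So the Lasso supports at $\alpha$ and $\alpha+g$ coincide with probability at least $1/2$, for every $\alpha$.

Let $z$ and $\tilde z$ be the corresponding coordinates. Then $\tilde z-z-g=E(g-\theta)$ with $|\theta_i|\le|\tilde z_i-z_i|$. Hence $\|\tilde z-z\|_1\le2\|g\|_1$, and

$$|\tilde z_i-z_i-g_i|\le3r_i\|g\|_1.$$

Put $\gamma_i=(|g_i|-3r_i\|g\|_1)_+$ and $t_i=\min(\gamma_i,\tau)$. By (10), $\sum_i\gamma_i\ge\|g\|_1/2$.

Choose $\alpha$ so that $z_i^0=\operatorname{sign}(g_i)(\tau-t_i/2)$. If $|\omega_i|<t_i/2$ for some $i$, then $|z_i|<\tau<|\tilde z_i|$, and the Lasso supports differ. By Lemma 9 and (14),

$$\tfrac12\le\exp\Big(40\Delta-\tfrac18\sum_it_i\Big).$$

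Thus $\sum_it_i\le8<\tau$. It follows that $t_i=\gamma_i$ for all $i$, and that $\|g\|_1\le16$. □

**Proof of Theorem 4.** Inequality (7) is trivial unless $\tau\Delta_k$ is small, and then it follows from (6) and $\Gamma_k\le\Delta_k$.

The size $p$ can only increase when $k$ is lowered. For (9), apply (6) at the largest $l\le k$ with $\Delta_l\le c_0$. By (11), $\Delta_l\ge\min(\Delta_k,c_0/3)$.

We reduce (8) in the same way. If $\tau\Delta_2>c_1/2$, replace $k$ by $2$. Otherwise replace it by the largest $l\le k$ with $\tau\Delta_l\le c_1/2$. This changes $\min(1,\tau\Delta_k)$ by at most a constant factor. We may thus assume that $0<\Delta_k\le c_0$, and that either $k=2$ or $\tau\Delta_k\le c_1/2$.

Put $q=1-p(\mathcal P)+\eta$, and assume $q\le1/8$. It suffices to prove $\tau\Delta_k\le Cq$. For any two $k$-sparse signals, the noise is good for both with probability at least $1-2q$.

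*Step 1: normalization.* By Proposition 2, $MA=QD$. If $Ma_j=0$, the criterion (5) is the same for the signals $0$ and $2\tau e_j$. Their $l^0$ supports differ on $\Omega$, so no noise vector is good for both, a contradiction. Hence $D$ is invertible.

Substituting $Ds$ for $s$ preserves supports and replaces $(Q,M)$ by $(DQD,DM)$. So we may assume $MA=Q$. With $\zeta=M\nu+b$, the optimality conditions become

$$Q(s^*-s)+\zeta=u,\qquad |u_j|\le\lambda_j,\qquad u_j=\lambda_j\operatorname{sign}s_j\ \text{ if }s_j\ne0.\tag{19}$$

Let $U$ attain $\Delta_k$. The matrix $Q_U$ is positive definite. Otherwise $Qd=0$ for some $d\ne0$ supported in $U$, and the signals $0$ and $td$, for large $t$, give the same contradiction.

By Lemma 7 with $\varepsilon=1/2$, there are a partition $U=I\cup J$ and signs $v\in\{\pm1\}^J$ with

$$\|E_{IJ}v\|_1\ge\Delta_k/4.\tag{20}$$

We write signals as pairs $(s_I^*,s_J^*)$.

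*Step 2: two reduced problems.* Let $\nu\in\Omega$ and $H=G_I^{-1}E_{IJ}$.

Suppose first that all entries of $s_J^*$ are at most $\tau/2$ in modulus. By Lemma 8 the $l^0$ support lies in $I$. It therefore equals $\Sigma_0(s_I^*+Hs_J^*)$ almost surely, where $\Sigma_0$ is the map of Lemma 11 for the dictionary $A_I$.

Suppose instead that all entries of $s_J^*$ are at least $3\tau/2$ in modulus. Then the support contains $J$ and lies in $U$. It equals $J\cup\Sigma_1(s_I^*)$ almost surely, where $\Sigma_1$ is the corresponding map for the dictionary $(\mathrm{Id}-\Pi_J)A_I$.

The latter dictionary has Gram matrix $G_I-X$, where $X=E_{IJ}G_J^{-1}E_{JI}\succeq0$. By (10), $\operatorname{tr}X\le\|X\|_{\infty\to1}\le2\Delta_k^2$. Its columns thus have lengths in $[1/2,1]$. After they are normalized, the off-diagonal Gram matrix has $\infty\to1$ norm at most $2\Delta_k$. If $k=2$, then $|I|=1$ and this norm is zero for both dictionaries.

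Lemma 11 therefore applies to both reduced problems, with $256\varepsilon$ in place of $128\varepsilon$ to allow for the normalization.

*Step 3: a direction that the program ignores.* Consider the signals $(t\mathbf1,\pm\tau v/2)$ for large $t$. Choose $\nu$ good for both, in a ball independent of $t$. Both minimizers $s^\pm$ have support $I$. By (19), $t\mathbf1-s_I^\pm$ stays bounded as $t$ grows. So eventually $s_I^\pm>0$ and $u_I^+=u_I^-$.

Subtract the two instances of (19), and put $h=s_I^--s_I^+$. We get

$$Q_U\begin{pmatrix}h\\ \tau v\end{pmatrix}=\begin{pmatrix}0\\ y\end{pmatrix},\qquad |y_j|\le2\lambda_j\quad(j\in J).\tag{21}$$

*Step 4: $h$ is close to $-\tau Hv$.* For any $\alpha\in\mathbf R^I$, consider the signal $(\alpha+\tau Hv/2,\,-\tau v/2)$ and its translate by $(h,\tau v)$. By (21), the two criteria (5) coincide on vectors supported in $I$, where they are strictly convex.

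If the noise is good for both signals, both minimizers are supported in $I$, so they are equal. By Step 2,

$$\mathbb P\{\Sigma_0(\alpha+h+\tau Hv)\ne\Sigma_0(\alpha)\}\le2q.$$

Hence

$$\|h+\tau Hv\|_1\le512q.\tag{22}$$

*Step 5: $h$ is close to zero.* For $\rho\in\{\pm1\}^J$, let $d=Q_U^{-1}(0,2\lambda\rho)$. Consider the signals $(\alpha,-t\rho)$ and $(\alpha+d_I,t\rho)$, and restrict (5) to vectors supported in $U$.

Fix $\nu$. Let $s^-$ be the restricted minimizer for the first signal, and put $\delta=(\alpha,-t\rho)-s^-$. By (19) on $U$, $\delta$ is bounded uniformly in $t$. For large $t$ the signs of $s_J^-$ are therefore $-\rho$, and $Q_U\delta+\zeta_U=(u_I^-,-\lambda\rho)$.

Set $s^+=(\alpha+d_I,t\rho)-\delta-d$. Then $s_I^+=s_I^-$, the signs of $s_J^+$ are $\rho$ for large $t$, and

$$Q_U(\delta+d)+\zeta_U=(u_I^-,\lambda\rho).$$

So $s^+$ is the restricted minimizer for the second signal. The two restricted minimizers thus agree on $I$ with probability tending to one as $t\to\infty$.

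When the noise is good for both signals, these are the minimizers of (5). Letting $t\to\infty$ and using Step 2 gives

$$\mathbb P\{\Sigma_1(\alpha+d_I)\ne\Sigma_1(\alpha)\}\le2q\qquad\text{for every }\alpha.$$

Hence $\|d_I\|_1\le512q$ for every $\rho$. By (21), $h$ is a convex combination of these vectors $d_I$. So $\|h\|_1\le512q$.

Together with (22), this gives $\tau\|Hv\|_1\le1024q$. Finally, $\|E_{IJ}v\|_1=\|G_IHv\|_1\le2\|Hv\|_1$, and (20) yields $\tau\Delta_k\le8192q$. □

## V. TWO EXAMPLES

**A pair of bases.** Let $n=4^r$ and $A=[\mathrm{Id}\ \ F]$, where $F$ is the normalized Walsh–Hadamard matrix. Its entries are $(-1)^{\langle a,b\rangle}/\sqrt n$, with $a,b\in\mathbf F_2^{2r}$. A subspace of dimension $r$ and its annihilator index a constant block of size $\sqrt n\times\sqrt n$. Consequently

$$\Delta_k=2\lfloor k/2\rfloor\lceil k/2\rceil/\sqrt n\qquad(k\le2\sqrt n).$$

Let $n\to\infty$, subject to (4). By Theorem 4, there are $l^1$ programs with $p\to1$ if and only if

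$$k=o\big(n^{1/4}/\sqrt\tau\big).$$

Without noise, the theorem of Donoho and Huo (2001) allows $k$ of order $n^{1/2}$ for this dictionary.

**A random dictionary.** Here the threshold is cubic in the sparsity.

**Corollary 12.** *Let the columns of $A$ be independent and uniform on the unit sphere of $\mathbf R^n$. Let $m\to\infty$, subject to (4) and $n\ge C_0\log m$. Put*

$$n_*=\tau^2k^3\log(em/k).$$

*(a) If $n/n_*\to\infty$, then $p(\mathcal L)\to1$ in probability.*

*(b) If $n/n_*\to0$, then $\sup_{\mathcal P\ \mathrm{direct}}p(\mathcal P)\to0$ in probability. Moreover, with probability tending to one, every $l^1$ program has $p\le1-c$.*

**Proof.** Write $L=\log(em/k)$. A uniform unit vector $a$ satisfies $\mathbb Ee^{\langle y,a\rangle}\le e^{\|y\|^2/(2n)}$. A union bound over pairs gives $\Delta_2\le c_0$ with probability tending to one.

(a) Fix disjoint $I,J$ with $|I|+|J|=k$, and sign vectors $u,v$. The vectors $X=A_Iu$ and $Y=A_Jv$ are independent. Let $Z$ be an independent standard Gaussian vector. For $0\le t\le n/(2k)$,

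$$\mathbb Ee^{t\langle X,Y\rangle}\le\mathbb Ee^{t^2k\|Y\|^2/(2n)}=\mathbb Ee^{t\sqrt{k/n}\,\langle Z,Y\rangle}\le\mathbb Ee^{t^2k^2\|Z\|^2/(2n^2)}\le e^{t^2k^2/n}.$$

So $\mathbb P\{\langle X,Y\rangle>y\}\le e^{-ny^2/(4k^2)}$ for $0\le y\le k$.

There are at most $4^ke^{kL}$ choices of $(I,J,u,v)$. Take $y=4k\sqrt{kL/n}$, which is eventually below $k$. By (20), $\Delta_k\le4y$ with probability at least $1-e^{-kL}$. Thus $\tau\Delta_k\le16\sqrt{n_*/n}$ with probability tending to one, and (7) applies.

(b) Let $J$ consist of the first $\lfloor k/2\rfloor$ indices. Choose signs $v$, depending only on $A_J$, such that $Y=A_Jv$ has $\|Y\|^2\ge|J|$.

Given $A_J$, the events $|\langle a_i,Y\rangle|\ge c\|Y\|\sqrt{L/n}$, $i\notin J$, are independent. Write $a_i$ as a normalized Gaussian vector. The Gaussian tail then shows that, for small $c$ and large $m$, each event has probability at least $\frac34\sqrt{k/m}$. Their expected number is at least $\frac38\sqrt{km}$, which tends to infinity. So at least $\lceil k/4\rceil$ of them occur, with probability tending to one.

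Let $I$ consist of that many of these indices. Then $|I\cup J|\le k$ and

$$\Delta_k\ge\|E_{IJ}v\|_1\ge ck^{3/2}\sqrt{L/n}.$$

Thus $\tau\Delta_k\ge c\sqrt{n_*/n}\to\infty$, and (8) and (9) apply. □

## VI. CONCLUSIONS

For real dictionaries of small coherence and penalties satisfying (4), the single quantity $\tau\Delta_k$ decides whether an $l^1$ program can select the $l^0$ support with high probability for every $k$-sparse signal. Redesigning the convex problem gains at most a constant factor in the failure probability, apart from the term $\eta$. When $\Delta_k$ is small, the size of the set of agreement for the best direct program is determined up to constants in the exponent. None of this requires $A$ to be square or invertible.

Several cases remain open. We have not treated complex coefficients, penalties below the range (4), or highly coherent dictionaries. Our programs are fixed before the data are seen, so the results do not cover a data-dependent choice of $\lambda$ or iterated reweighting. Finally, the exponential bound (9) is proved only for direct programs. For the full class (5) we prove only (8).
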